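\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GW}{\mathcal{GW}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Proof of the Mat\'ern Limit\\ of Generalized Wendland Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mat\'ern and generalized Wendland families are standard covariance models in spatial statistics, the first with global support and the second with compact support. Bevilacqua, Caama\~no-Carrillo and Porcu showed that a reparameterized generalized Wendland correlation with smoothness $\nu\ge0$ converges uniformly to a Mat\'ern correlation as its shape parameter $\mu$ grows. This paper derives their theorem from the inequality $y\le e^{y-1}$ and the convexity of $\log\Gamma$. The proof uses no spectral density, no limit under an integral sign and no passage from pointwise to uniform convergence. It also bounds the uniform error by $(2\nu+1)^2/\mu$. A separate calculation shows that the order $1/\mu$ is exact.
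\end{abstract}

\section{Introduction}

Predicting a spatial process from scattered observations requires a model for its covariance function. For Gaussian random fields the usual choice is the Mat\'ern family, in which one parameter controls the differentiability of the field \cite{Stein}. Its covariance matrices have no zero entries, which makes it expensive for large datasets. The generalized Wendland family \cite{Gneiting,BFFP} gives similar control over differentiability and vanishes beyond a finite distance, so that sparse linear algebra can be used.

Bevilacqua, Caama\~no-Carrillo and Porcu \cite{BCP} linked the two families. Their main result \cite[Theorem 3]{BCP} says that, when the support grows suitably with the shape parameter $\mu$, the generalized Wendland correlation converges uniformly to a Mat\'ern correlation. Their proof takes place in the frequency domain, along the lines of the Gaussian limit theorem in \cite{CSW}. It passes to the limit in the ${}_1F_2$ series of the spectral density, computes the spectral mass from a tabulated integral, and returns to the correlations by estimating a Hankel transform.

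The theorem has since been extended. Emery and Alegr\'ia \cite[Theorem 11]{EA} obtained a Mat\'ern limit for the larger Gauss hypergeometric class, and Bevilacqua, Emery and Faouzi \cite{BEF} enlarged the range of the smoothness parameter. The work closest to ours is that of Emery, Bevilacqua and Porcu \cite[Proposition 4]{EBP}, which also allows hole effects. They treat the correlations in the spatial domain, starting from Matheron's \emph{mont\'ee} (an Abel-type integral that raises smoothness) and distinguishing cases according to the smoothness. The idea of comparing the two families through an Abel-type integral is thus already in \cite{EBP}. The limit theorems in \cite{BCP,EA,EBP} are stated without a rate.

This paper replaces the limiting argument by an inequality that holds for each $\mu$. Both correlations are images of elementary weights under a single integral operator, which sends every nonnegative weight to a function that is largest at the origin. One weight is at most a constant close to $1$ times the other. Since both correlations equal $1$ at the origin, they are close everywhere. This last step is a known device in probability, where the distance between two distributions is bounded through the maximum of their density ratio. Diaconis and Freedman \cite{DF} and D\"umbgen, Samworth and Wellner \cite{DSW} use it, among other things, to compare beta and gamma laws. Our contribution is to reduce the Mat\'ern limit to such a comparison.

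Section \ref{sec:models} defines the two families and lists the three textbook facts we use. Section \ref{sec:main} contains the whole proof. Section \ref{sec:more}, on which the proof does not depend, finds the exact speed of convergence and treats negative smoothness parameters. Section \ref{sec:end} concludes.

\section{The two covariance models}\label{sec:models}

We write $y_+=\max(y,0)$, and $B$ for the beta function. Besides Euler's gamma and beta integrals, we use the convexity of $\log\Gamma$ on $(0,\infty)$ \cite[Theorem 8.18]{Rudin} and the duplication formula \cite[6.1.18]{AS}
\begin{equation}\label{eq:dup}
2^{2\nu}\,\Gamma(\nu+\tfrac12)\,\Gamma(\nu+1)=\sqrt{\pi}\,\Gamma(2\nu+1),\qquad \nu>-\tfrac12 .
\end{equation}

\subsection{The Mat\'ern family}

For $\alpha,\beta>0$, the Mat\'ern correlation is given by $\M_{\alpha,\beta}(0)=1$ and
\[
\M_{\alpha,\beta}(r)=\frac{2^{1-\alpha}}{\Gamma(\alpha)}\Big(\frac r\beta\Big)^{\alpha}\K_\alpha\Big(\frac r\beta\Big),\qquad r>0 .
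\]
The modified Bessel function $\K_\alpha$ has the classical representation \cite[9.6.23]{AS}
\begin{equation}\label{eq:K}
\K_\alpha(x)=\frac{\sqrt\pi\,(x/2)^{\alpha}}{\Gamma(\alpha+\frac12)}\int_1^\infty (s^2-1)^{\alpha-1/2}e^{-xs}\dd s,\qquad x>0 .
\end{equation}

\subsection{The generalized Wendland family}

Let $\nu\ge0$ and $\mu,\delta>0$. The generalized Wendland function $\GW_{\nu,\mu,\delta}(r)$ is zero for $r>\delta$. For $y=r/\delta\in[0,1]$ it is
\begin{equation}\label{eq:GW}
\GW_{\nu,\mu,\delta}(r)=
\begin{cases}
\displaystyle\frac1{B(2\nu,\mu+1)}\int_y^1u(u^2-y^2)^{\nu-1}(1-u)^{\mu}\dd u, & \nu>0,\\[2ex]
(1-y)^\mu, & \nu=0 .
\end{cases}
\end{equation}
The reparameterized model of \cite{BCP}, with scale $\beta>0$, is
\begin{equation}\label{eq:c}
\varphi_{\nu,\mu,\beta}=\GW_{\nu,\mu,c\beta},\qquad
c=\left(\frac{\Gamma(\mu+2\nu+1)}{\Gamma(\mu)}\right)^{1/(2\nu+1)} .
\end{equation}
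It is positive definite in $\mathbb R^d$ when $\mu\ge\nu+(d+1)/2$ \cite{BFFP}. Neither this fact nor the dimension enters the proof.

\section{A uniform bound between compact and global supports}\label{sec:main}

Fix $\nu\ge0$, $\beta>0$ and $\mu>1$. Define a weight $w$ and a linear operator $T$ by
\[
w(t)=\Big(1-\frac tc\Big)_+^{\mu-1},\qquad
T[g](x)=\frac1{\Gamma(2\nu+1)}\int_x^\infty(t^2-x^2)^{\nu}g(t)\dd t,\qquad t,x\ge0 .
\]
The first lemma rewrites the two definitions in terms of $T$.

\begin{lemma}\label{lem:rep}
For $r\ge0$ and $x=r/\beta$,
\[
\M_{\nu+1/2,\beta}(r)=T[e^{-t}](x),\qquad \varphi_{\nu,\mu,\beta}(r)=T[w](x).
\]
Both functions equal $1$ at $r=0$.
\end{lemma}

\begin{proof}
For $x>0$, take $\alpha=\nu+\frac12$ in \eqref{eq:K} and substitute $t=xs$. This gives
\[
\M_{\nu+1/2,\beta}(r)=\frac{2^{-2\nu}\sqrt\pi}{\Gamma(\nu+\frac12)\Gamma(\nu+1)}\int_x^\infty(t^2-x^2)^\nu e^{-t}\dd t,
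\]
and the constant is $1/\Gamma(2\nu+1)$ by \eqref{eq:dup}.

For $\nu>0$, integrate \eqref{eq:GW} by parts, as in \cite{BFFP}. The boundary term $(u^2-y^2)^\nu(1-u)^\mu/(2\nu)$ vanishes at both ends, so
\begin{equation}\label{eq:parts}
\GW_{\nu,\mu,\delta}(r)=\frac{\Gamma(\mu+2\nu+1)}{\Gamma(\mu)\,\Gamma(2\nu+1)}\int_y^1(u^2-y^2)^{\nu}(1-u)^{\mu-1}\dd u .
\end{equation}
This also holds for $\nu=0$, where the right side is $(1-y)^\mu$. The constant in \eqref{eq:parts} is $c^{2\nu+1}/\Gamma(2\nu+1)$. With $\delta=c\beta$ we have $x=cy$, and the substitution $t=cu$ gives $T[w](x)$. For $r>c\beta$ both sides of the second identity vanish. The values at $r=0$ are Euler's gamma and beta integrals.
\end{proof}

The second lemma compares the two weights.

\begin{lemma}\label{lem:ineq}
Let $\varepsilon=(2\nu+1)^2/\mu$. Then $w(t)\le e^{\varepsilon-t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
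For any $m>0$, two applications of $y_+\le e^{y-1}$ give
\begin{equation}\label{eq:key}
\Big(1-\frac tc\Big)_+^m=\Big(\frac mc\Big)^m\Big(\frac{c-t}m\Big)_+^m
\le e^{m^2/c-m}\,e^{c-t-m}=e^{(c-m)^2/c-t}.
\end{equation}
By \eqref{eq:c}, $\log c$ is the slope of the chord of $\log\Gamma$ over $[\mu,\mu+2\nu+1]$. By convexity it lies between the slopes over the first and last subintervals of length one, which are $\log\mu$ and $\log(\mu+2\nu)$. Hence $\mu\le c\le\mu+2\nu$, and $m=\mu-1$ gives $(c-m)^2/c\le\varepsilon$.
\end{proof}

We can now prove Theorem 3 of \cite{BCP}, together with an error bound.

\begin{theorem}\label{thm:main}
For all $\nu\ge0$, $\beta>0$ and $\mu>1$,
\[
\sup_{r\ge0}\big|\varphi_{\nu,\mu,\beta}(r)-\M_{\nu+1/2,\beta}(r)\big|\le\frac{(2\nu+1)^2}{\mu}.
\]
In particular, $\varphi_{\nu,\mu,\beta}\to\M_{\nu+1/2,\beta}$ uniformly on $[0,\infty)$ as $\mu\to\infty$.
\end{theorem}

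\begin{proof}
Write $\varphi$ and $\M$ for the two functions, and put $p=e^{-\varepsilon}$. Since $0\le(t^2-x^2)^\nu\le t^{2\nu}$ for $t>x$, every weight $g\ge0$ satisfies
\begin{equation}\label{eq:max}
0\le T[g](x)\le T[g](0).
\end{equation}
Apply this to $g=w$ and to $g=e^{-t}-pw$, which is nonnegative by Lemma \ref{lem:ineq}. By Lemma \ref{lem:rep},
\[
0\le\varphi\le1,\qquad 0\le\M-p\varphi\le1-p .
\]
Thus $\M-\varphi=(\M-p\varphi)-(1-p)\varphi$ is a difference of two numbers in $[0,1-p]$. Therefore $|\M-\varphi|\le1-p\le\varepsilon$.
\end{proof}

To see what has been saved, compare this with the mont\'ee approach cut down to $\nu\ge0$ and no hole effect. (The cut-down version is our own reconstruction: we had access to the opening of the proof in \cite{EBP}, but not to its remainder or to the proofs in \cite{EA,BEF}.) For $\nu=0$ one uses $(1-x/\mu)^\mu\to e^{-x}$. For $\nu>0$ one rescales \eqref{eq:GW}, uses the asymptotics of a gamma ratio, applies dominated convergence, and recognizes the limit as the mont\'ee of the exponential. This gives pointwise convergence. A further argument, such as monotonicity together with a theorem of Dini or P\'olya, then gives uniformity on the half-line.

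In our proof, Lemma \ref{lem:rep} does the work of recognizing the limit. The separate limit for $\nu=0$, the gamma asymptotics and both convergence theorems are replaced by Lemma \ref{lem:ineq} and \eqref{eq:max}. The integration by parts is what makes this possible. The kernel $u(u^2-y^2)^{\nu-1}$ in \eqref{eq:GW} is singular at $u=y>0$ when $\nu<1$, whereas the kernel of $T$ is largest at the origin for every $\nu\ge0$. Moreover, the support \eqref{eq:c} is exactly the one that gives the two integrals the same normalizing constant.

Convergence of the spectral densities, from which \cite{BCP} starts, now follows as a consequence. We have $0\le\varphi\le e^{\varepsilon}\M$, and $\M$ decays exponentially. By Theorem \ref{thm:main} and dominated convergence, $\varphi(\|\cdot\|)\to\M(\|\cdot\|)$ in $L^1(\mathbb R^d)$ for each $d$. The Fourier transforms therefore converge uniformly over all frequencies.

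\section{Further results}\label{sec:more}

\subsection{Exact speed of convergence}

The speed of convergence is examined numerically in \cite[Section 4.1]{BCP}. The operator $T$ gives the leading term of the error, which shows that the order $1/\mu$ in Theorem \ref{thm:main} cannot be improved for any $\nu$.

\begin{theorem}\label{thm:rate}
For $\nu\ge0$ and $\beta>0$, uniformly in $r\ge0$,
\[
\lim_{\mu\to\infty}\mu\big\{\M_{\nu+1/2,\beta}(r)-\varphi_{\nu,\mu,\beta}(r)\big\}
=\frac{r^2}{2\beta^2}\,\M_{\nu+1/2,\beta}(r).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rep}, the expression under the limit is $T[h_\mu](x)$, where $h_\mu(t)=\mu\{e^{-t}-w(t)\}$. The expansion $\Gamma(\mu+a)/\Gamma(\mu)=\mu^a\{1+a(a-1)/(2\mu)+O(\mu^{-2})\}$ \cite[6.1.47]{AS} gives $c=\mu+\nu+O(\mu^{-1})$. For fixed $t$ it follows that
\[
t+(\mu-1)\log\Big(1-\frac tc\Big)=\frac{(\nu+1)t-t^2/2}{\mu}+O(\mu^{-2}).
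\]
Hence $h_\mu(t)\to h(t):=\{t^2/2-(\nu+1)t\}e^{-t}$.

Since $e^t\ge(1+t/c)^c$ and $c\ge\mu>1$, Lemma \ref{lem:ineq} and Bernoulli's inequality give
\[
e^{\varepsilon}\ge e^tw(t)\ge(1-t^2/c^2)_+^{c}\ge1-t^2/c\ge 1-t^2/\mu .
\]
Thus $|h_\mu(t)|\le\{\mu(e^\varepsilon-1)+t^2\}e^{-t}$, and $\mu(e^\varepsilon-1)$ is bounded for $\mu>1$. By \eqref{eq:max} and dominated convergence,
\[
\sup_{x\ge0}\big|T[h_\mu](x)-T[h](x)\big|\le T\big[\,|h_\mu-h|\,\big](0)\longrightarrow0 .
\]
Finally, integrating the identity
\[
\frac{\mathrm d}{\mathrm dt}\big\{(t^2-x^2)^{\nu+1}e^{-t}\big\}=(t^2-x^2)^\nu\big\{x^2e^{-t}-2h(t)\big\}
\]
over $(x,\infty)$ gives $T[h](x)=\frac12x^2\,T[e^{-t}](x)$.
\end{proof}

The maximum error is therefore asymptotic to $C_\nu/\mu$, where $C_\nu=\frac12\max_{x\ge0}x^2\M_{\nu+1/2,1}(x)$. For example, $C_0=2e^{-2}$. Table \ref{tab} compares this with the published numerical values.

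\begin{table}[ht]
\centering
\caption{Leading term of the maximum error at $\mu=640$, and the value reported in \cite[Table 2]{BCP}.}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
$\nu$ & $C_\nu$ & $C_\nu/640$ & reported\\
\midrule
0 & 0.271 & 0.00042 & 0.00042\\
1 & 0.907 & 0.00142 & 0.00141\\
2 & 1.593 & 0.00249 & 0.00248\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Negative smoothness parameter}

The generalized Wendland family has been extended to $-\frac12<\nu<0$ through its ${}_2F_1$ expression; see \cite{BEF} and \cite[Eq.~(2.6)]{EBP}. For fixed $\mu$ and $0<y<1$, that expression and the right side of \eqref{eq:parts} are analytic on $\operatorname{Re}\nu>-\frac12$ and agree for $\nu>0$. We may therefore take \eqref{eq:parts} as the definition, and Lemma \ref{lem:rep} remains true. This range lies outside the theorem of \cite{BCP}. The Mat\'ern limit is known there \cite{EBP}, and our argument adds a rate.

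\begin{theorem}
For $-\frac12<\nu<0$, $\beta>0$ and $\mu>2$,
\[
\sup_{r\ge0}\big|\varphi_{\nu,\mu,\beta}(r)-\M_{\nu+1/2,\beta}(r)\big|\le\frac4{\mu-1}.
\]
\end{theorem}

\begin{proof}
The substitution $t=x+s$ gives
\[
T[g](x)=\frac1{\Gamma(2\nu+1)}\int_0^\infty(s^2+2xs)^\nu g(x+s)\dd s .
\]
As $\nu<0$, it follows that \eqref{eq:max} holds for every nonnegative nonincreasing $g$, and in particular for $g=w$.

The interval $[\mu,\mu+2\nu+1]$ is now an initial piece of $[\mu,\mu+1]$ and a final piece of $[\mu+2\nu,\mu+2\nu+1]$. Convexity of $\log\Gamma$ gives $\mu-1<\mu+2\nu\le c\le\mu$. Put $p=e^{-4/(\mu-1)}$ and $g=e^{-t}-pw$. By \eqref{eq:key} with $m=\mu-2$,
\[
g'(t)=-e^{-t}+p\,\frac{\mu-1}{c}\Big(1-\frac tc\Big)_+^{\mu-2}\le0 .
\]
Since $g(t)\to0$ as $t\to\infty$, we also have $g\ge0$. So \eqref{eq:max} applies to $g$, and the proof of Theorem \ref{thm:main} bounds the error by $1-p\le4/(\mu-1)$.
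\end{proof}

\section{Conclusions}\label{sec:end}

The reparameterized generalized Wendland correlation is obtained from the integral for the Mat\'ern correlation by replacing $e^{-t}$ with $(1-t/c)_+^{\mu-1}$. A one-sided inequality between these weights, together with the common value of the correlations at the origin, proves the uniform limit of \cite{BCP} for every $\nu\ge0$. The same argument gives a guarantee for finite $\mu$: the two correlations differ by at most $\eta\in(0,1)$ at all distances once $\mu\ge(2\nu+1)^2/\eta$. This constant is conservative, and Theorem \ref{thm:rate} gives the asymptotically exact one.

\end{document}
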